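# Learning to code: urn reinforcement attains Shannon capacity under heavy binary noise or with light urns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a signaling game with noise. Nature picks one of $\lceil e^{Rn}\rceil$ equally likely states. Each of $n$ Senders sees the state and emits a bit, each bit is flipped with probability $p$, and a Receiver guesses the state from the corrupted word. Every decision is drawn from an urn that starts with one ball of each color, and the drawn balls are duplicated after a correct guess. For $3/8\le p<1/2$ and every rate $R$ below the Shannon capacity, we prove that the limiting frequency of correct guesses tends to one in probability as $n\to\infty$. No scheme can do this above capacity. For every $p\in(0,1/2)$ we prove the same for an explicit interval of positive rates. If the Senders' urns instead start with total weight $o(1/n)$, divided according to an optimal input law, then capacity is attained on every finite memoryless channel with positive transition probabilities, and the states need not be equally likely.

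*MSC:* primary 60J20; secondary 91A26, 94A24

*Keywords:* Urn model; Signaling game; Reinforcement; Channel capacity; Isoperimetric inequality

## 1. Introduction

### 1.1. Motivation for the model

Can agents who merely repeat what has worked arrive at an efficient language? Argiento, Pemantle, Skyrms and Volkov [2] proved that they can when there are two equally likely states and two signals: urn reinforcement of the Roth–Erev kind [11] leads almost surely to perfect communication. They asked what happens with more states, with unequal probabilities, and with several senders. Skyrms [13] develops this program at length.

Almost sure optimality does not survive in larger games. Hu, Skyrms and Tarrès [7] treated any number of states and signals. They proved that the expected payoff is a submartingale, and that inefficient languages arise with positive probability. Kious and Tarrès [8] extended the analysis to networks. These results describe limits that are possible in a fixed game. They do not say how good the language is likely to be in a large one.

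For a large game with noisy signals there is an absolute standard of efficiency. By Shannon's theorem [12], words of length $n$ can reliably distinguish $e^{Rn}$ states when $R$ is below the capacity of the channel. Nowak, Krakauer and Dress [9] argued that noise limits what a language without words can express, and Plotkin and Nowak [10] related the benefit of words to Shannon's theorem. Barrett [3] found in simulations that several urn-driven senders can jointly develop a code. Codes for noisy channels have also been trained numerically by reinforcement learning [1].

Good codes exist, but learners need not find them, and equilibrium analysis cannot show that they do. For repeated use of a binary channel, *every* code is part of a Nash equilibrium, under a mild condition on breaking ties [6]. We therefore follow the learning process from its start. We show that, in two regimes, it builds an error-correcting code at any rate below capacity. We know of no earlier coding theorem for urn reinforcement.

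### 1.2. A noisy communication game

The players are Nature, $n$ Senders and a Receiver. Nature draws a state $i\in\{1,\dots,M\}$ from a law $\pi$. Sender $k$ sees $i$ and chooses a letter $x_k$ from a finite alphabet. The letters pass independently through a channel $W$ with a finite output alphabet, so that $x_k$ becomes $y_k$ with probability $W(y_k\mid x_k)$. The Receiver sees only $y=(y_1,\dots,y_n)$ and names a state. Everyone wins if the Receiver names $i$. Without noise, this is Barrett's game with several senders.

Our main example is the binary symmetric channel. The letters are $\pm1$, and each is flipped with probability $p\in(0,1/2)$. Put $\rho:=1-2p$, and let $h$ be the binary entropy function, with natural logarithms. The capacity is
$$\operatorname{Cap}(p)=\log 2-h(p)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}.\tag{1.1}$$

### 1.3. An urn scheme for the game

We use the scheme of [2], with one urn at each information set. Each Sender has an urn for each state, whose colors are the letters. The Receiver has an urn for each word $y$, whose colors are the states. Players act by drawing with replacement from the relevant urn. After a win, each adds one ball of the color drawn. After a loss, nothing changes.

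In the **standard scheme**, every urn starts with one ball of each color. Nobody is told the noise level, and no Sender sees another's letter. The Receiver has no notion that two words are similar.

### 1.4. Formal construction of the model and statement of results

At a given stage, let $V_{iy}$ count the past wins with state $i$ and received word $y$. Put $V_y:=\sum_iV_{iy}$ and $A_i:=\sum_yV_{iy}$. Let $P_{ik}(x)$ be the proportion of color $x$ in Sender $k$'s urn for state $i$. In state $i$ the received word has law
$$q_i(y):=\prod_{k=1}^n\sum_xP_{ik}(x)W(y_k\mid x).$$
Nature's draws are independent, so the urn contents form a Markov chain. After $t$ plays, the conditional probability of winning the next is
$$U_t:=\sum_{i,y}\pi(i)\,q_i(y)\,\frac{1+V_{iy}}{M+V_y}.$$
By Lemma 2.1 below, $U_t$ and the frequency of wins converge almost surely to the same limit $U_\infty$.

**Theorem 1.1.** *Consider the standard scheme on the binary symmetric channel, with $M=\lceil e^{Rn}\rceil$ equally likely states and $R>0$ fixed. Suppose that either*

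1. *$3/8\le p<1/2$ and $R<\operatorname{Cap}(p)$, or*
2. *$0<p<1/2$ and $R<\min\{p^2,(1-2p)^2/12\}$.*

*Then $U_\infty\to1$ in probability as $n\to\infty$. The same holds for $U_t$ with $t=M2^n$.*

Wolfowitz's strong converse [14] says that, for $R>\operatorname{Cap}(p)$, the best success probability of any code with $\lceil e^{Rn}\rceil$ equally likely messages tends to zero. Randomized strategies are mixtures of codes, so $U_\infty\to0$ in that case. Thus for $3/8\le p<1/2$ the standard scheme has a sharp threshold exactly at capacity.

Changing only the Senders' initial weights gives a result for many more channels and sources. For an input law $P$, let $I(P;W)$ be the mutual information between one input letter and its output. The capacity of $W$ is $\max_PI(P;W)$.

**Theorem 1.2.** *Fix $P$ and a channel $W$ with all entries positive. Let each Sender's urns start with weight $\alpha_nP(x)$ of color $x$, where $\alpha_n>0$ and $n\alpha_n\to0$. Let the Receiver's urns start with one ball of each color. Suppose that $\log M=O(n)$ and that, for some $R<I(P;W)$,*
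$$\pi\{i:\pi(i)\ge e^{-Rn}\}\to1.$$
*Then $U_\infty\to1$ in probability.*

For example, the state may be a string of $n$ independent, identically distributed symbols whose entropy per symbol is below $I(P;W)$. With an optimal $P$, the learners then meet Shannon's joint bound for compression and transmission. For a binary symmetric channel the optimal $P$ is uniform.

**Remark 1.3.** Theorem 1.2 is the easier result, because light urns essentially freeze a random code. That mechanism cannot explain Theorem 1.1. The standard urns first behave as Pólya urns and acquire independent biases, uniform on $[-1,1]$. By (1.1), a letter with such a bias carries on average at most $\operatorname{Cap}(p)/3$ of information. The remaining two thirds must be gained through feedback from the Receiver.

Below, "w.h.p." means with probability tending to one as $n\to\infty$. The constants $c,K>0$ do not depend on $n$ and may change from line to line. All $O(\cdot)$ and $o(\cdot)$ bounds are uniform in states, words and times. A quantity is **negligible**, written $\mathrm{negl}$, if it is $O(n^{-a})$ for every $a$. We put $\varepsilon:=e^{-\sqrt n}$.

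## 2. Relation to birth processes and a gradient flow

The first lemma extends the submartingale property of [7] to our game, with any initial weights. It reduces both theorems to finding one time at which the players do well.

**Lemma 2.1.** *The process $U_t$ is a submartingale, and the frequency of wins converges almost surely to its limit.*

**Proof.** Given the current contents, draw a probability vector for each urn, independently, from the Dirichlet law with those contents as parameters. Let $F(\omega)$ be the probability of a complete play $\omega$ under these random strategies. Let $F$ be the sum of $F(\omega)$ over winning plays, and write $\mathbf E$ for the Dirichlet expectation.

A play uses each urn at most once. Hence the actual probability of $\omega$ is $\mathbf EF(\omega)$, and $U_t=\mathbf EF$. Reinforcing $\omega$ multiplies the Dirichlet law by the density $F(\omega)/\mathbf EF(\omega)$. The conditional mean of $U_{t+1}-U_t$ is therefore
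$$\sum_{\omega\text{ winning}}\bigl(\mathbf E[F(\omega)F]-\mathbf EF(\omega)\,\mathbf EF\bigr)=\mathbf{Var}\,F\ge0.$$
The last assertion follows from the strong law for bounded martingale differences. □

From now on, plays occur at the times of an independent Poisson process of rate $M^2$. Then $V_{iy}$ increases at rate $M\pi(i)q_i(y)g_{iy}$, where
$$g_{iy}:=\frac{M(1+V_{iy})}{M+V_y}=\gamma(V_{iy})\,\frac{M+V_{iy}}{M+V_y},\qquad \gamma(j):=\frac{M(1+j)}{M+j}.\tag{2.1}$$
Let $Z_{iy}$ be independent copies of the birth process $Z$ that starts at $0$ and jumps from $j$ to $j+1$ at rate $\gamma(j)$. By the usual random time change [5, Chapter 6], we may construct the game so that
$$V_{iy}(t)=Z_{iy}(\Lambda^*_{iy}(t)),\qquad \Lambda^*_{iy}(t):=\int_0^tM\pi(i)\,q_i(y)\,\frac{M+V_{iy}}{M+V_y}\,du.\tag{2.2}$$
At a win of type $(i,y)$, the Senders' letters are drawn independently from their conditional laws given $y$. Define $G(\lambda):=\mathbb E\,\gamma(Z(\lambda))$.

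**Lemma 2.2.** *Suppose that $\log M=O(n)$ and that $n$ is large.*

*(a) $G$ is nondecreasing, $G(0)=1$, $G\le M$ and $G'\le G$.*

*(b) $G(\lambda)\ge M(1-3\lambda^{-1/2})$ for $\lambda\ge n^4$.*

*(c) If $|\lambda'-\lambda|\le K\varepsilon(1+\lambda)$, then $G(\lambda')=(1+\mathrm{negl})G(\lambda)$.*

*(d) W.h.p., $Z_{iy}(2)\le n^2$ and $Z_{iy}(n^4)\ge n^3M$ for all $i,y$.*

**Proof.** Part (a) follows from $1=\gamma(0)\le\gamma\le M$ and $0\le\gamma(j+1)-\gamma(j)\le1$.

The time for $Z$ to reach $N$ is a sum of independent exponentials of rates at least $1$. Its mean is at most $N/M+1+\log N$. For $N=\lceil M\sqrt\lambda\rceil$ with $\lambda\ge n^4$, this mean is at most $2\sqrt\lambda$, while $\gamma(N)\ge M(1-\lambda^{-1/2})$. Markov's inequality gives (b). For (c), use $G'\le G$ when $\lambda\le\varepsilon^{-1/2}$, and (b) otherwise.

For $N=n^3M$ the hitting time has mean $O(n^3)$, so its exponential moment of order $1/2$ is $e^{O(n^3)}$. Also $\gamma(j)\le1+j$, and comparison with a Yule process gives
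$$\mathbb P(Z(\lambda)\ge j)\le(1-e^{-\lambda})^j.\tag{2.3}$$
A union bound over the $e^{O(n)}$ pairs $(i,y)$ gives (d). □

For the rest of this section and in Section 3, we are in the setting of Theorem 1.1. Let $\mu_z$ be the product measure on $\{\pm1\}^n$ with mean $z$, and put $q_m:=\mu_{\rho m}$. Let $m_{ik}:=P_{ik}(1)-P_{ik}(-1)$, so that $q_i=q_{m_i}$. Writing $\partial_k$ for $\partial/\partial m_k$, we have
$$q_m(y)\le(1-p)^n,\qquad |\partial_k\log q_m(y)|\le\frac{\rho}{1-\rho}\qquad(m\in[-1,1]^n).\tag{2.4}$$

Set $w_i^*(t,m):=\sum_yq_m(y)g_{iy}(t)$. An omitted argument $m$ means $m_i(t)$. Thus $w_i^*(t)$ is the rate at which state $i$ wins. A win with letter $x_k$ changes $m_{ik}$ by $(x_k-m_{ik})/(A_i+3)$. Since
$$\sum_{x=\pm1}\frac{1+mx}2\,\frac{1+\rho xy}2\,(x-m)=(1-m^2)\frac{\rho y}2,$$
it follows that
$$dm_{ik}=(1-m_{ik}^2)\,\frac{\partial_kw_i^*}{w_i^*}\,d\tau_i+d(\text{martingale}),\qquad d\tau_i:=\frac{w_i^*\,dt}{A_i+3}.\tag{2.5}$$

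We shall compare $w_i^*$ with a version that ignores both the other states and the fluctuations of $Z_{iy}$. For $t\ge t_0:=M^2$, put
$$\Lambda_{iy}(t):=\int_{t_0}^tq_{m_i(u)}(y)\,du,\qquad w_i(t,m):=\sum_yq_m(y)\,G(\Lambda_{iy}(t)).$$

The picture is as follows. The Receiver first learns to answer $i$ on words that agree unusually well with the signs of $m_i$. Eventually these words produce more wins than blind guessing does. The gradient in (2.5) then pushes each $m_{ik}$ further in the direction of its sign, which helps the Receiver learn more words.

The next lemma collects the numerical facts we need.

**Lemma 2.3.** *In either case of Theorem 1.1, $M^5(1-p)^n\le e^{-cn}$ for large $n$. Moreover, there are $\ell_0,\ell_1$, $\beta>0$, $\kappa\ge0$ and $s\in[1,1/\rho)$ such that*
$$R<\ell_0<\ell_1<\operatorname{Cap}(p),\qquad \rho+\sqrt{2\ell_0}<1,\qquad(\beta-2\kappa)\ell_0>2R,\tag{2.6}$$
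$$\log\cosh(\beta zb)-\beta\log\cosh b\le\kappa(z-\rho)_+^2\qquad(0\le z\le1,\ 0\le b\le\operatorname{artanh}\rho),\tag{2.7}$$
$$\frac{(s-\frac12)\rho^2}{3}>\ell_1,\qquad\frac{(s-1)^2\rho^2}{3(1-\rho^2)}<R.\tag{2.8}$$

**Proof.** The first assertion follows once we check that $5R<p$.

In case 1 we have $\rho\le1/4$, and (1.1) gives $\operatorname{Cap}(p)<0.51\rho^2<0.032$. In particular $5R<p$. Take $\beta=4$, $\kappa=1$ and $s=1+2.1r$, where $r:=R/\rho^2<0.51$. Then $(s-\frac12)/3>r$, and $(s-1)^2/(3(1-\rho^2))\le1.57r^2<r$. So (2.6) and (2.8) hold for $\ell_0<\ell_1$ slightly above $R$.

In (2.7) we have $b^2\le1/15$ and $\log\cosh b\ge3b^2/8$. The left side is therefore at most $(8z^2-\frac32)_+/15$. This is at most $(z-\frac14)_+^2$, because $7z^2-\frac{15}2z+\frac{39}{16}$ has no real root.

In case 2, take $\beta=s=1$, $\kappa=0$ and $2R<\ell_0<\ell_1<\min\{2p^2,\rho^2/6\}$. The bound $5R<p$ follows from $R<p^2$ when $p\le1/5$, and from $R<\rho^2/12$ otherwise. □

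## 3. Probabilistic analysis

**Lemma 3.1.** *There are independent variables $\Theta_{ik}$, uniform on $[-1,1]$, such that w.h.p. $A_i(t_0)\ge t_0/2$ and $|m_{ik}(t_0)-\Theta_{ik}|\le\varepsilon$ for all $i,k$.*

**Proof.** Consider the process in which every $g_{iy}$ is replaced by $1$. There each state wins at rate $1$, and the Senders' urns, observed at the wins of their states, are independent Pólya urns. Given its limit $\Theta_{ik}$, each urn produces independent letters of mean $\Theta_{ik}$. The conclusion for this process follows from the Chernoff and Hoeffding bounds.

In the true process, $\sum_ig_{iy}=M$ and $g_{iy}-1\le V_{iy}$. We can therefore couple the two processes so that they separate at rate at most
$$\sum_{i,y}q_i(y)|g_{iy}-1|\le2(1-p)^n\sum_yV_y.$$
They separate before $t_0$ with probability at most $(1-p)^nMt_0^2$, which tends to zero. □

Put $\delta:=(\ell_1-\ell_0)/5$ and
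$$T_j:=2^ne^{-(\ell_1-j\delta)n}\quad(1\le j\le4),\qquad T:=T_4=2^ne^{-(\ell_0+\delta)n}.$$
Note that $T_1\ge e^{nh(p)}\ge(1-p)^{-n}\ge M^5$.

The following objects depend only on $\Theta$. Write $\Theta_{ik}=\sigma_{ik}\theta_{ik}$, with $\sigma_{ik}=\pm1$ and $\theta_{ik}\ge0$. Let $L:=\lceil\sqrt n\rceil$ and $\eta:=1/L$.

- For $1\le b\le L$, the $b$th **bin** of state $i$ is $\{k:(b-1)\eta\le\theta_{ik}<b\eta\}$.
- $\mathcal M_i$ is the set of vectors $m$ for which $\sigma_{ik}m_k$ is constant on each bin, with values in $\{0,\eta,\dots,1\}$.
- The **territory** of state $j$ is
$$B_j:=\{y:q_m(y)\ge2^{-n}e^{\ell_0n}\text{ for some }m\in\mathcal M_j\}.$$
We put $B^i:=\bigcup_{j\ne i}B_j$.
- A **class** for state $i$ is a nonempty set $\Gamma$ of words obtained by fixing, in each bin, the number of $k$ with $y_k=\sigma_{ik}$. Let $z(\Gamma)$ be the average of its elements. The class is **central** if $\sum_k(|z_k(\Gamma)|-\rho)_+^2\le2\ell_0n$.

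There are $e^{o(n)}$ classes for each state, and $|\mathcal M_i|=e^{o(n)}$. Let $z=z(\Gamma)$ and $m\in\mathcal M_i$. Both $\mu_z$ and $q_m$ are constant on $\Gamma$, and $\mu_z(\Gamma)\ge(n+1)^{-L}$. On $\Gamma$, the value of $\log(\mu_z/q_m)$ is the relative entropy of $\mu_z$ with respect to $q_m$. By Pinsker's inequality, this is at least $\frac12\sum_k(z_k-\rho m_k)^2$. Hence
$$q_m(\Gamma)\le e^{-\ell_0n}\quad\text{if $m\in\mathcal M_i$ and $\Gamma$ is not central.}\tag{3.1}$$

Call state $i$ **regular** if $\min_k\theta_{ik}\ge n^{-2}$ and
$$q_{\Theta_i}\{y:q_{\Theta_i}(y)\ge2^{-n}e^{\ell_1n}\}\ge n/M.\tag{3.2}$$
Call it **aligned** at time $t$ if both of the following hold:

- $m_i(t)$ is within $\ell^1$-distance $n/\sqrt{\log n}$ of $\mathcal M_i$;
- $\sigma_{ik}m_{ik}(t)\ge\theta_{ik}/2$ whenever $\theta_{ik}\ge n^{-2}$.

The proof of Theorem 1.1 now divides into three propositions.

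**Proposition 3.2** (*Territories barely overlap*). *Fix $a>0$. The following hold w.h.p.*

*(a) For every $i$, each bin has at most $4n/\log n$ elements, and fewer than $an$ indices $k$ have $\theta_{ik}<e^{-2/a}$.*

*(b) For every $i$ and every central class $\Gamma$ for $i$, we have $|\Gamma\cap B^i|\le e^{-cn}|\Gamma|$.*

*(c) All but $o(M)$ states are regular.*

**Proposition 3.3** (*Alignment persists*). *W.h.p., every state is aligned throughout $[t_0,T]$, and on this interval*
$$w_i^*=(1+\mathrm{negl})\,w_i,\qquad\partial_kw_i^*=\partial_kw_i+\mathrm{negl}\cdot w_i.\tag{3.3}$$

**Proposition 3.4** (*Regular states are learned*). *W.h.p., $w_i(T)\ge(1-o(1))M$ for every regular $i$.*

These imply Theorem 1.1. Indeed, the winning probability at time $T$ is $M^{-2}\sum_iw_i^*(T)$, so it tends to one in probability. The number of plays by time $T$ is Poisson with mean $M^2T=o(M2^n)$, and is independent of their outcomes. By Lemma 2.1, $\mathbb EU_\infty\ge\mathbb EU_{M2^n}\to1$.

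The first proposition concerns only independent random variables. It matters that (b) holds for every state, since we would have no control over a state that its competitors had pushed off course. The second proposition rests on monotonicity. The third uses an isoperimetric inequality to show that the Senders cannot come to rest too early.

**Proof of Proposition 3.2.** The probability that $an$ or more of $\theta_{i1},\dots,\theta_{in}$ fall in a given interval of length at most $e^{-2/a}$ is at most $2^ne^{-2n}$. Apply this with the given $a$ and with $a=4/\log n$. A union bound gives (a).

For (b), condition on $\Theta_i$, fix a central class $\Gamma$, and put $z=z(\Gamma)$. Since $|\Gamma\cap B^i|/|\Gamma|\le e^{o(n)}\mu_z(B^i)$, it suffices to show that $\sum_{j\ne i}\mu_z(B_j)\le e^{-cn}$.

We first bound each term. For $m\in\mathcal M_j$, put $b_k:=\operatorname{artanh}(\rho|m_k|)$. Then
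$$\log(2^nq_m(y))=\sum_k(\sigma_{jk}b_ky_k-\log\cosh b_k).$$
Let $\Phi$ be the $\mu_z$-mean of this sum. Given $(\theta_{jk})_k$, there are $e^{o(n)}$ choices of $(b_k)$, and the signs $\sigma_{jk}$ are independent and fair. For each choice, (2.7) and centrality give $\mathbb Ee^{\beta\Phi}\le e^{2\kappa\ell_0n}$. By (2.6), for a small $c_1>0$,
$$\mathbb P\bigl(\Phi>(\ell_0-c_1)n\bigr)\le e^{-(2R+c)n}.$$
There are $M^2e^{o(n)}$ choices of $(i,j,\Gamma,m)$, so w.h.p. $\Phi\le(\ell_0-c_1)n$ for all of them. Hoeffding's inequality under $\mu_z$ then gives $\mu_z(B_j)\le e^{-c_2n}$ for all $i\ne j$ and all central $\Gamma$. We may take $0<c_2<\ell_0-R$.

Now we sum over $j$. Given $\Theta_i$, the variables $\xi_j:=\min\{1,e^{c_2n}\mu_z(B_j)\}$, $j\ne i$, are independent. Symmetry of the signs gives
$$\mathbb E\mu_z(B_j)=2^{-n}\mathbb E|B_j|\le e^{-\ell_0n+o(n)}.$$
Thus $\sum_j\mathbb E\xi_j\le1$, and an exponential moment gives $\mathbb P(\sum_j\xi_j>n)\le e^{e-1-n}$. A union bound over $i$ and $\Gamma$ shows that w.h.p. every sum $\sum_{j\ne i}\mu_z(B_j)$ is at most $ne^{-c_2n}$.

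For (c), draw $Y$ from $\mu_{s\rho\Theta_i}$, and put $v:=\rho\theta_{i1}$. By the law of large numbers, in probability,
$$\frac1n\log(2^nq_{\Theta_i}(Y))\to\mathbb E\bigl[sv\operatorname{artanh}v+\tfrac12\log(1-v^2)\bigr]\ge(s-\tfrac12)\mathbb Ev^2>\ell_1.$$
Similarly, $n^{-1}\log(\mu_{s\rho\Theta_i}(Y)/q_{\Theta_i}(Y))$ converges to a mean relative entropy. This is at most the mean $\chi^2$-divergence $\mathbb E[(s-1)^2v^2/(1-v^2)]$, which is below $R$ by (2.8). Changing measure shows that (3.2) holds with probability tending to one. Also $\min_k\theta_{ik}\ge n^{-2}$ with probability at least $1-1/n$. Markov's inequality gives (c). □

We shall use Proposition 3.2(a) for two values of $a$, each depending only on $p$ and $R$. The next lemma contains all the remaining probability estimates.

**Lemma 3.5.** *The following hold w.h.p., for all $i,k,y$.*

*(a) $\sum_jZ_{jy}(\varepsilon)\le3\varepsilon M$.*

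*(b) $A_i(t)\le2\int_0^tw_i^*\,du+n^2$ for all $t$.*

*(c) The martingale in (2.5), started at $t_0$, stays within $\varepsilon$ of zero, and $\int_{t_0}^Td\tau_i=O(n)$.*

*(d) Let $t\in[t_0,T]$ and $m\in[-1,1]^n$. If $\lambda_y\ge0$ and $|\lambda_y-\Lambda_{iy}(t)|\le4\varepsilon(1+\Lambda_{iy}(t))$ for every $y$, then*
$$\sum_yq_m(y)\,\gamma(Z_{iy}(\lambda_y))=(1+\mathrm{negl})\,w_i(t,m).$$
*This holds simultaneously for all such $t$, $m$ and $(\lambda_y)$.*

**Proof.** By (2.3), $\mathbb Ee^{Z(\varepsilon)}\le e^{2\varepsilon}$. So (a) fails with probability at most $2^ne^{-\varepsilon M}$.

Part (b) follows from the maximal inequality for the martingale $\exp(A_i(t)-(e-1)\int_0^tw_i^*\,du)$. Since $w_i^*\le M$, it implies $\log A_i(T)=O(n)$.

If $A_i(t_0)\ge t_0/2$, the squared jumps of $m_{ik}$ after $t_0$ sum to $O(1/t_0)$. By Doob's inequality, the martingale in (c) then leaves $[-\varepsilon,\varepsilon]$ with probability $O(M^{-2}\varepsilon^{-2})$. This permits a union bound over $i$ and $k$. The same estimate applies to the difference between $\sum_{A_i(t_0)\le a<A_i(t)}(a+3)^{-1}$ and its compensator $\int_{t_0}^td\tau_i$. This proves (c).

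For (d) we use a net. Let $\mathcal L$ be the set of functions $\sum_{r\le N}d_rq_{m^{(r)}}$, where $N=\lceil n^3/\varepsilon\rceil$, each $m^{(r)}$ lies on a grid of mesh $\varepsilon/n$ in $[-1,1]^n$, and each $d_r\in[0,T]$ is a multiple of $\varepsilon^3$. This set is deterministic, and $\log|\mathcal L|=e^{o(n)}$.

By (b), the path of $m_i$ up to time $T$ has $\ell^1$-length $O(n^2)$. So $[t_0,t]$ splits into at most $N$ intervals, on each of which $m_i$ stays within $\varepsilon$ of its starting value. Rounding, and using (2.4), we find $\Lambda^\circ\in\mathcal L$ such that both $\Lambda_{iy}(t)$ and $\lambda_y$ lie between the numbers
$$\lambda_y^\pm:=\bigl(\Lambda_y^\circ\pm K\varepsilon(1+\Lambda_y^\circ)\bigr)_+.$$

Fix $i$, $\Lambda^\circ$, a sign and a grid point $m$. The sum $\sum_yq_m(y)\gamma(Z_{iy}(\lambda_y^\pm))$ has mean at least $1$. Its terms are independent and lie in $[0,e^{-cn}]$, because $M(1-p)^n\le e^{-cn}$. By Chernoff's bound, its relative deviation from its mean exceeds $\varepsilon$ with probability at most $2\exp(-\varepsilon^2e^{cn}/3)$. This permits a union bound over all choices. Monotonicity of $\gamma\circ Z_{iy}$, Lemma 2.2(c) and (2.4) now give (d). □

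For the rest of this section we assume the conclusions of Lemmas 2.2(d), 3.1 and 3.5 and of Proposition 3.2. The remaining arguments are deterministic. Let $\zeta$ be the first time $t\ge t_0$ at which some state is not aligned. Lemma 3.1 gives $\zeta>t_0$.

**Lemma 3.6.** *The estimates (3.3) hold for $t\in[t_0,T]$ with $t<\zeta$.*

**Proof.** Fix $i$, and write $q=q_{m_i(t)}$ and $\Lambda_y=\Lambda_{iy}(t)$. Before $\zeta$, each $q_{m_j(u)}$ is within a factor $e^{o(n)}$ of some $q_m$ with $m\in\mathcal M_j$. In particular, $q$ and $\Lambda$ are constant on each class for $i$, up to a factor $e^{o(n)}$. We claim that
$$q(B^i)\le e^{-cn},\qquad M\,q(B^i\cap\{\Lambda\ge1\})\le e^{-cn}w_i.\tag{3.4}$$

By (3.1), the noncentral classes have total $q$-mass at most $e^{-cn}/M$. By Proposition 3.2(b), a central class satisfies $q(\Gamma\cap B^i)\le e^{-cn}q(\Gamma)$. This proves the first bound. Since $w_i\ge1$, the second follows if $Mq(\Gamma)\le e^{o(n)}w_i$ for each central $\Gamma$ that meets $\{\Lambda\ge1\}$.

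Every $y$ in such a class has $\Lambda_y\ge e^{-o(n)}$. By centrality and the Cauchy–Schwarz inequality,
$$\sum_k\sigma_{ik}y_k=\sum_k\sigma_{ik}z_k(\Gamma)\le(\rho+\sqrt{2\ell_0})\,n.$$
So $y$ disagrees with $\sigma_i$ in at least $2an$ places, where $a:=(1-\rho-\sqrt{2\ell_0})/4$. At least $an$ of these places have $\theta_{ik}\ge e^{-2/a}$. By alignment, flipping any one of them multiplies $\Lambda_y$ by at least $1+c$. Thus $\Gamma$ lies within Hamming distance $o(n)$ of $\{\Lambda\ge n^4\}$.

A Hamming ball of radius $o(n)$ has $e^{o(n)}$ points, and $q$ varies on it by a factor $e^{o(n)}$. By Lemma 2.2(b),
$$Mq(\Gamma)\le e^{o(n)}Mq\{\Lambda\ge n^4\}\le e^{o(n)}w_i.$$
This proves (3.4).

Now let $y\notin B^i$. For each $j\ne i$,
$$\Lambda^*_{jy}(t)\le t_0(1-p)^n+T2^{-n}e^{\ell_0n+o(n)}\le\varepsilon.$$
By Lemma 3.5(a), the ratio $(M+V_{iy})/(M+V_y)$ has stayed in $[1-3\varepsilon,1]$ up to time $t$. Put $\lambda_y:=\Lambda^*_{iy}(t)$. Then $\lambda_y$ satisfies the condition in Lemma 3.5(d), and $g_{iy}=(1+O(\varepsilon))\gamma(Z_{iy}(\lambda_y))$.

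For $y\in B^i$, put $\lambda_y:=\Lambda_y$. Both $g_{iy}$ and $\gamma(Z_{iy}(\lambda_y))$ are at most $M$. If $\Lambda_y<1$, then $\Lambda^*_{iy}\le2$, so both are at most $1+n^2$. By (3.4), the $q$-weighted sum of either over $B^i$ is at most $e^{-cn}w_i$. Lemma 3.5(d) now gives $w_i^*=(1+\mathrm{negl})w_i$.

The same argument applies when one coordinate of $m_i(t)$ is replaced by $\pm1$, since this changes $q$ by a bounded factor. Both $w_i^*$ and $w_i$ are affine in each coordinate, so the estimate for $\partial_k$ follows. □

**Proof of Proposition 3.3.** Fix a state and drop its index. Relabel letters so that all $\sigma_k=1$, and put $\varphi_k:=\partial_kw/w$, which is bounded by (2.4). Combining (2.5) with Lemmas 3.1, 3.5(c) and 3.6 gives
$$m_k(t)=\theta_k+\int_{t_0}^t(1-m_k^2)\varphi_k\,d\tau+e_k(t)\qquad(t_0\le t\le\zeta\wedge T),\tag{3.5}$$
where $e_k$ is negligible.

*Signs are preserved.* Suppose that $\theta_k\ge n^{-2}$. Then $m_k>0$ before $\zeta$. So $\Lambda_y$ is nondecreasing in $y_k$, and $\varphi_k\ge0$. By (3.5),
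$$m_k(t)\ge m_k(u)-\mathrm{negl}\qquad(t_0\le u\le t\le\zeta\wedge T).\tag{3.6}$$
In particular, $m_k(t)\ge\theta_k-\mathrm{negl}>\theta_k/2$.

*Order is nearly preserved.* We claim that on $[t_0,\zeta\wedge T]$,
$$m_k\ge m_l-2\eta\qquad\text{whenever }\theta_l\ge\eta\text{ and }\theta_k\ge\theta_l+\eta.\tag{3.7}$$
Once $m_k$ exceeds $1-\eta$, the claim holds from then on by (3.6). So consider the time interval until $m_k>1-\eta$ or $d:=m_k-m_l\le0$. It suffices to show that $d$ stays positive up to and including the end of this interval.

Let $\bar G(y_k,y_l)$ be the $q_m$-average of $G(\Lambda_y)$ over the other coordinates. As a function of $(m_k,m_l)$,
$$w=b_0+b_km_k+b_lm_l+b_{kl}m_km_l.$$
We have had $m_k>m_l$ so far, so $\bar G(1,-1)\ge\bar G(-1,1)$, which gives $b_k\ge b_l$. With $\Delta_\pm:=\bar G(1,\pm1)-\bar G(-1,\pm1)\ge0$,
$$b_{kl}=\frac{\rho^2}4(\Delta_+-\Delta_-),\qquad\partial_kw\ge\frac{\rho(1-\rho)}4(\Delta_++\Delta_-).$$
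Hence $\partial_kw-\partial_lw=b_k-b_l-b_{kl}d\ge-Kd\,\partial_kw$. The drift of $d$ in (3.5) therefore satisfies
$$(1-m_l^2)(\varphi_k-\varphi_l)-(m_k+m_l)\,d\,\varphi_k\ge-K\varphi_k\,d.$$

The continuous function $\tilde m:=m_k-e_k$ satisfies $1-\tilde m\ge\eta/2$ and $d\tilde m/d\tau\ge\frac12(1-\tilde m)\varphi_k$ on our interval. Thus $\int\varphi_k\,d\tau\le2\log(2/\eta)$ there. Gronwall's inequality, applied to $d-e_k+e_l$, gives
$$d\ge\eta\exp\Bigl(-K\int\varphi_k\,d\tau\Bigr)-2\sup|e_k-e_l|\ge n^{-K}-\mathrm{negl}>0.$$
This proves (3.7).

*Conclusion.* By (3.7), the oscillations of $k\mapsto m_k$ within the even-numbered bins sum to at most $1+2\eta L=3$. The same holds for the odd-numbered bins after the first. By Proposition 3.2(a), $m$ is within $\ell^1$-distance $O(n/\log n)$ of $\mathcal M_i$. So every state is aligned at time $\zeta\wedge T$. The paths are right-continuous step functions, and therefore $\zeta>T$. Lemma 3.6 gives (3.3). □

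The last proposition needs an isoperimetric estimate. Let $y^k$ be $y$ with its $k$th coordinate flipped. We use two standard facts about a product measure $q$ on the cube [4].

- *Harris's inequality:* an increasing event and a decreasing event are negatively correlated.
- *Subadditivity of entropy:* $\operatorname{Ent}_q(f)\le\sum_k\mathbb E_q\operatorname{Ent}_k(f)$ for $f\ge0$. Here $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, and $\operatorname{Ent}_k$ averages over coordinate $k$ only.

**Lemma 3.7.** *Fix $a,c_0,c_1>0$. Let $q=q_m$ with $m\in[0,1]^n$, and let $J$ be a set of at least $an$ coordinates. Let $\Lambda$ be a positive nondecreasing function on $\{\pm1\}^n$. Suppose that flipping any coordinate changes $\Lambda$ by a factor at most $(1-p)/p$, and that flipping a coordinate in $J$ changes it by a factor at least $1+c_0$. If $S=\{\Lambda>\lambda\}$ has $q(S)\le e^{-c_1n}$, then for large $n$,*
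$$\sum_{k\in J}\partial_kq_m(S)\ge cn\,q(S),$$
*where $c>0$ depends only on $p,a,c_0,c_1$.*

**Proof.** Let $\partial S$ be the set of points of $S$ with a neighbor outside $S$. The set $S$ is increasing, and each coordinate equals $1$ with probability at least $1/2$. Subadditivity applied to $\mathbf 1_S$ gives
$$q(S)\log\frac1{q(S)}\le\sum_kq\{y\in S:y^k\notin S\}\le n\,q(\partial S).$$
So $q(\partial S)\ge c_1q(S)$. We must show that the coordinates in $J$ receive their share of this boundary.

Put $E:=\sum_{k\in J}q\{y\in S:y^k\notin S\}$. Let $F_r$ be the set of $y\in S$ such that $\Lambda_y\le\lambda(1+c_0)^r$ and at least $|J|/4+r$ coordinates in $J$ equal $1$. Suppose that $y\in F_r$, $k\in J$ and $y_k=1$. Then $y^k$ lies either outside $S$ or in $F_{r-1}$. Summing $q(y)$ over these pairs gives
$$\tfrac14|J|\,q(F_r)\le E+Kn\,q(F_{r-1}).$$
Since $F_0$ is empty, $q(F_r)=O(E/n)$ for each fixed $r$.

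Fix $r$ with $(1+c_0)^r\ge(1-p)/p$. Then $F_r$ contains every point of $\partial S$ at which at least $|J|/3$ coordinates in $J$ equal $1$. By Harris's inequality, the remaining points of $\partial S$ have mass $o(q(S))$. Hence $E\ge cn\,q(S)$. Finally, $\sum_{k\in J}\partial_kq_m(S)\ge\rho E/2$. □

**Proof of Proposition 3.4.** Fix a regular state, with the conventions of the previous proof. Now (3.6) holds for every $k$, and $w(t,m)$ is nondecreasing in $t$ and in each $m_k$. Therefore
$$w(t)\ge(1-\mathrm{negl})\,w(u)\qquad(t_0\le u\le t\le T).\tag{3.8}$$

*Step 1: there are quiet times.* By Lemma 3.5(b), (3.3), (3.8) and $T_1\ge M^5$, we have $A(t)+3\le Ktw^*(t)$ on $[T_1,T]$. So $d\tau\ge c\,dt/t$ there. Put
$$D:=\sum_k(1-m_k^2)\varphi_k\ge0.$$
By (3.5), $\int_{t_0}^TD\,d\tau\le2n$. Each interval $[T_j,T_{j+1}]$ contains $cn$ disjoint intervals of the form $[u,4u]$, and on one of them $\int D\,d\tau\le K$. On that interval $m$ moves by $O(1)$ in $\ell^1$, so $q_m$ changes by a bounded factor. Hence some $t\in[2u,4u]$ satisfies
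$$D(t)\le K,\qquad\Lambda_y(t)\ge c\,T_j\,q_{m(t)}(y)\quad\text{for all }y.\tag{3.9}$$
Call such a time *quiet*. In Steps 2 and 3, fix a quiet $t\in[T_1,T_2]$, and write $m=m(t)$ and $q=q_m$.

*Step 2: the state does much better than chance.* Put $v:=2^{-n}e^{\ell_1n}$, so that $T_1v=e^{\delta n}$. By (3.9) and Lemma 2.2(b),
$$w(t)\ge\tfrac12M\,q\{q\ge v/4\}.$$
Let $m'_k:=\max\{m_k,\theta_k\}$. Then $q_{m'}=(1+\mathrm{negl})q$. The measure $q_\theta$ is obtained from $q_{m'}$ by independent random flips of coordinates, which is a doubly stochastic map. By Jensen's inequality,
$$q_{m'}\{q_{m'}\ge v/2\}\ge\sum_y\bigl(q_{m'}(y)-v/2\bigr)_+\ge\sum_y\bigl(q_\theta(y)-v/2\bigr)_+\ge\tfrac12q_\theta\{q_\theta\ge v\}.$$
With (3.2), this gives $w(t)\ge cn$.

*Step 3: the entropy has fallen.* The entropy of $q_m$ is $\mathcal H(m):=\sum_kh((1-\rho m_k)/2)$. By Hoeffding's inequality, uniformly in $m$,
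$$q_m\{y:|\log q_m(y)+\mathcal H(m)|>\delta n/4\}\le e^{-cn}.\tag{3.10}$$
We claim that
$$\mathcal H(m(t))\le\log T_2+\delta n/2.\tag{3.11}$$

Suppose not. Since $\log T_2\ge nh(p)$, there is a constant $a>0$ such that at least $2an$ coordinates have $m_k\le1-a$. Let $J$ consist of those which also have $\theta_k\ge e^{-2/a}$. Then $|J|\ge an$. By alignment, $\Lambda(t)$ and $J$ satisfy the hypotheses of Lemma 3.7.

For $\lambda\ge1$, the set $S_\lambda:=\{y:\Lambda_y(t)>\lambda\}$ has at most $T_2$ points, because $\sum_y\Lambda_y(t)=t-t_0$. By (3.10) and the failure of (3.11), $q(S_\lambda)\le e^{-cn}$. Now
$$w(t,m)=1+\int_0^\infty q_m(S_\lambda)\,dG(\lambda),$$
and every $S_\lambda$ is increasing. Lemma 3.7 therefore gives
$$D(t)\,w(t)\ge a\int_1^\infty\sum_{k\in J}\partial_kq_m(S_\lambda)\,dG(\lambda)\ge cn\,\bigl(w(t)-G(1)\bigr).$$
We have $G(1)\le e$, and $w(t)\to\infty$ by Step 2. So $D(t)\ge cn$, contradicting (3.9). This proves (3.11).

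*Step 4: typical words are learned.* Take a quiet $t'\in[T_3,T_4]$. By (3.6), the bound (3.11) still holds at $t'$, up to a negligible error. By (3.10), all words outside a set of $q_{m(t')}$-mass $o(1)$ satisfy $q_{m(t')}(y)\ge c\,e^{-3\delta n/4}/T_2$. By (3.9), these words have $\Lambda_y(t')\ge c\,e^{\delta n/4}$. Lemma 2.2(b) gives $w(t')\ge(1-o(1))M$, and (3.8) carries this bound to time $T$. This completes the proof of the proposition and of Theorem 1.1. □

## 4. Analysis of light urns

We show that the first winning words are nearly independent and change little afterward. Shannon's random coding argument [12] then applies.

**Proof of Theorem 1.2.** Let $Q$ be the output law for input law $P$. Let $H_0$ be its entropy, and put $H_1:=H_0-I(P;W)$. In this section, set
$$\delta:=\frac{I(P;W)-R}5,\qquad T:=\frac{e^{n(H_0-3\delta)}}M.$$
We use the construction (2.2) up to time $T$. Superscript $n$ denotes a product law. By Hoeffding's inequality, the words with $Q^n(y)>e^{-n(H_0-\delta)}$ have total $Q^n$-mass at most $e^{-cn}$.

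*First wins.* A play at a word with $V_y=0$ wins with probability $1/M$. So the expected size of $\{y:V_y>0\}$ at time $T$ is at most $MT$. Stop the game if this size exceeds $e^{n(H_0-2\delta)}$. W.h.p. this does not happen by time $T$, and until it does, the set has $Q^n$-mass at most $1/2$.

Let $X_i$ be the word sent at the first win of state $i$, if that win occurs by time $T$ in the stopped game. Before that win, the word $x$ wins for state $i$ at rate
$$M\pi(i)P^n(x)\sum_yW^n(y\mid x)\frac M{M+V_y}.$$
This is at most $M\pi(i)P^n(x)$, and its sum over $x$ is at least $M\pi(i)/2$. So, given the past and the occurrence of the win, $X_i$ has law at most $2P^n$. Conditioning successively, in the order in which the two wins occur, gives
$$\mathbb P(X_i=x)\le2P^n(x),\qquad\mathbb P(X_i=x,\,X_j=x')\le4P^n(x)P^n(x')\quad(i\ne j).\tag{4.1}$$

Moreover, w.h.p. no state $i$ spends longer than $n^2/(M\pi(i))$ of $[0,T]$ waiting for its first win. This wait contributes at most $n^2Q^n(y)\le1$ to $\Lambda^*_{iy}$. If $\pi(i)\ge e^{-Rn}$, it ends before $T/2$.

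*Later wins.* Call Sender $k$ *loyal* in state $i$ as long as all her winning letters in that state equal $X_{ik}$. Consider the win following the $r$th win of state $i$. Given the past and the received word, the letters are independent. Since $W$ is positive, a loyal Sender uses a different letter with conditional probability at most $K\alpha_n/r$.

W.h.p. there are $e^{O(n)}$ plays in all. Over that many wins, the number of Senders who cease to be loyal in state $i$ is dominated by a sum of independent Bernoulli variables of total mean $O(n^2\alpha_n)=o(n)$. For each $a>0$, the probability that this sum exceeds $an$ decays faster than exponentially in $n$. So w.h.p. the number is $o(n)$ for all states at once.

A loyal Sender's output law is within a factor $1+O(\alpha_n)$ of $W(\cdot\mid X_{ik})$, and any other Sender's is within a bounded factor. Hence, from the first win until time $T$,
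$$q_i(y)=e^{o(n)}\,W^n(y\mid X_i)\quad\text{for all }i,y.\tag{4.2}$$

*Decoding.* Let
$$B_j:=\{y:\pi(j)W^n(y\mid X_j)\ge e^{-n(H_0-2\delta)}\},$$
with $B_j$ empty if $X_j$ is undefined. Then $|B_j|\le\pi(j)e^{n(H_0-2\delta)}$. Call $y$ *good for $i$* if
$$Q^n(y)\le e^{-n(H_0-\delta)},\qquad W^n(y\mid X_i)\ge e^{-n(H_1+\delta)},\qquad y\notin\bigcup_{j\ne i}B_j.$$

On the event that $X_i$ is defined, consider the $W^n(\cdot\mid X_i)$-mass of the words that are not good for $i$. By (4.1) and Hoeffding's inequality, its expectation is at most
$$e^{-cn}+4e^{-n(H_0-\delta)}\sum_j\pi(j)e^{n(H_0-2\delta)}=e^{-cn}+4e^{-\delta n}.$$
Combine this with Markov's inequality, (4.2) and the hypothesis on $\pi$. W.h.p., a play at time $T$ has conditional probability $1-o(1)$ of producing a pair $(i,y)$ with $\pi(i)\ge e^{-Rn}$ and $y$ good for $i$.

Fix such a pair. For $j\ne i$, (4.2) gives $\Lambda^*_{jy}(T)\le1+e^{-\delta n+o(n)}\le2$. By Lemma 2.2(d), $V_y-V_{iy}\le n^2M$ up to time $T$. Then (2.2) gives
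$$\Lambda^*_{iy}(T)\ge\frac{e^{\delta n-o(n)}}{1+n^2}\ge n^4,$$
so $V_{iy}(T)\ge n^3M$. The Receiver therefore answers $i$ with probability $1-O(1/n)$. Thus the winning probability at time $T$ tends to one in probability, and Lemma 2.1 finishes the proof. □

## 5. Discussion

Large signaling games have many inefficient equilibria, so the useful question is how likely the learners are to avoid them. In the regimes treated here they do so with probability tending to one, at every rate below capacity. They are not fast. The bound $M2^n$ in Theorem 1.1 is the number of balls with which the Receiver starts, and it is exponential in $n$.

For the standard scheme with $p<3/8$, we have proved that positive rates are learned, but not that capacity is attained. The value $3/8$ was chosen so that (2.7) could be checked by hand, and we do not believe it marks a transition.

Low noise does require a new idea, for two reasons. At rates near capacity, some pairs of states then receive almost the same signs $\sigma_i$, so they cannot be treated separately. Also, a single received word can account for most of a state's wins, so the averaging in Lemma 3.5(d) is lost.

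**Problem.** Determine whether the standard scheme attains $\operatorname{Cap}(p)$ for every $p\in(0,1/2)$.

The networks proposed in [2] raise a further question. When the Senders see different parts of the state, or when signals pass through intermediaries, information theory again bounds what can be communicated. It would be interesting to know which of those bounds urn learners attain.
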